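# Tuning Label Propagation with Randomly Revealed Labels: Doubly Logarithmic Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Huang and Sharma showed that three classical families of label propagation algorithms on $n$-node graphs have pseudo-dimension $\Theta(\log n)$, so that $O(\log n/\epsilon^2)$ problem instances suffice to tune them. Their model allows an arbitrary set of labeled nodes. We ask what happens when each label is revealed independently with probability $p$, while the graph and the ground truth remain arbitrary. The dependence on $n$ drops exponentially. For polynomially bounded weight ratios and $n^{-1/4}\le p\le 1/2$, tuning the smoothing weight or the normalization exponent under the $0$-$1$ loss takes $\Theta(\log\log n/\epsilon^2)$ instances. Tuning the local and global consistency parameter takes $\Theta((\log\log n+\log(1/p))/\epsilon^2)$ instances. Scarce labels therefore separate families of equal pseudo-dimension. The lower bounds apply to every tuning procedure. We also prove a doubly logarithmic bound for tuning two of the hyperparameters jointly.

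## 1 Introduction

A label propagation algorithm takes a graph in which some nodes are labeled and spreads those labels along the edges. Its hyperparameters control how far the labels travel, how firmly the given labels are enforced, and how degrees are normalized. When many graphs come from one domain, we can choose these values from past instances, and we would like to know how many instances this takes.

Du et al. (2025) studied this question for three one-parameter families. They bounded the pseudo-dimension of each by $O(\log n)$ and gave matching shattered sets, which appears to settle the dependence on $n$. However, their instances specify exactly which nodes are labeled. In benchmarks, and whenever a sample of the data is sent for annotation, the labeled nodes are drawn at random. We ask whether this randomness alone makes tuning easier.

Pseudo-dimension cannot answer the question, because every labeled set has positive probability and the shattered instances still occur. We determine the sample complexity directly. We assume no margin, homophily or smoothness of the edge weights. The only condition on the weights is a bound $\kappa$ on their ratio, which enters through $\log\log(n\kappa)$.

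### 1.1 Contributions

- We prove that at a constant label rate, the loss at a typical node changes only polylogarithmically many times over the entire hyperparameter range. This improves the $\log n$ in the sample complexity to $\log\log n$ for all three families.
- We prove matching lower bounds for every tuning procedure, on connected unweighted graphs.
- We determine the effect of the label rate. It does not affect the sample complexity of two families, and it adds a necessary $\log(1/p)$ term for the third.
- We give a doubly logarithmic guarantee for tuning the consistency parameter and the normalization exponent together. Du et al. left multiple hyperparameters as an open direction.

### 1.2 Related Work

**Graph-Based Semi-supervised Learning.** The three families come from Zhou et al. (2003), Delalleau et al. (2005) and Avrachenkov et al. (2012). Reading their scores through random walks is classical (Zhu et al., 2003). Calder et al. (2020) use independent random labeling to study the consistency of Laplacian learning on geometric graphs. Bressan and Peserico (2010) show that PageRank orderings can be extremely sensitive to the damping factor.

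**Hyperparameter Selection.** We work in the framework of data-driven algorithm design (Gupta and Roughgarden, 2017). The closest work is Du et al. (2025), whose $O(\log n)$ is the best bound we know for these families. General results for Pfaffian and semi-algebraic losses (Balcan et al., 2024; Nguyen and Nguyen, 2026) also bound the worst-case pseudo-dimension, so they cannot improve on it. Continuous perturbations of the input have been used to spread out the discontinuities of the loss when learning the graph online (Balcan and Sharma, 2021; Wang et al., 2026). Our randomness is discrete and leaves the graph untouched. Generalization bounds based on the expected number of pieces appear in Sharma and Suggala (2025), and bounds based on approximating the loss appear in Balcan et al. (2020).

**Techniques.** Counting real zeros through anti-concentration and Jensen's formula goes back to Littlewood and Offord (1943). The antichain argument is due to Erdős (1945). We also use a growth estimate in the style of Tijdeman (1971), a rational approximation in the style of Newman (1964), and the reduction from graphs to single nodes of Garg et al. (2020).

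## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$. The number of classes $c\ge2$ is constant. Implied constants may depend on $c$ and on the constant $\alpha_0$ of Section 3.1.

**Graph-based Semi-supervised Learning.** A graph on $[n]$ has symmetric weights $W_{uv}\in\{0\}\cup[1,\kappa]$, no loops and no isolated nodes. Only the ratio $\kappa$ matters, since rescaling $W$ leaves each family unchanged. We write $d_v$ for degrees, $D=\mathrm{diag}(d_v)$, $\Lambda=D-W$ and $N=\max(n\kappa,16)$. The ground truth is $y\in[c]^n$.

An instance $X=(W,y,L)$ is generated in two steps. First $(W,y)$ is drawn from an arbitrary unknown distribution. Then each node joins the labeled set $L$ independently with probability $p\in(0,1/2]$. Put $\xi_v=\mathbb I[v\in L]$, $\Delta=\mathrm{diag}(\xi_v)$ and $Y_{vj}=\xi_v\mathbb I[y_v=j]$.

**Hyperparameter Selection.** The algorithm with hyperparameter $\rho$ computes scores $F\in\mathbb R^{n\times c}$ and predicts $\arg\max_jF_{uj}$ at $u$. Ties are broken by a fixed order of the classes. Let $H_\rho(X,u)$ indicate an error at $u$, and define
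$$H_\rho(X)=\frac1n\sum_uH_\rho(X,u),\qquad R(\rho)=\mathbb E\,H_\rho(X).$$
The *sample complexity* $m(\epsilon)$ is the least $m$ for which some procedure, given $m$ independent instances from any such distribution, returns $\hat\rho$ with $R(\hat\rho)\le\inf R+\epsilon$ with probability at least $2/3$.

**Standard Tools.** We use the following facts.

- *LYM inequality.* Let a random subset of $[t]$ contain each element independently with probability $p\le1/2$. It lies in any given antichain with probability at most $\max_i\Pr[\mathrm{Bin}(t,p)=i]=O((pt)^{-1/2})$.
- *Jensen's bound.* If $f$ is holomorphic and $|f|\le M$ on the closed disc of radius $2r$ about $z_0$, then $f$ has at most $\log_2(M/|f(z_0)|)$ zeros within distance $r$ of $z_0$.
- *Dudley's bound.* For a binary class of VC dimension at most $V$ on $m$ points and independent uniform signs $\sigma_i$, we have $\mathbb E\sup_h|\sum_i\sigma_ih(x_i)|=O(\sqrt{Vm})$.
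- *Warren's bound.* Any $r$ real polynomials of degree at most $E$ in two variables realize $O((rE)^2)$ sign patterns.
- *Poincaré–Miranda theorem.* A continuous map $[0,1]^K\to\mathbb R^K$ has a zero if, for each $j$, its $j$-th coordinate is positive on $\{w_j=0\}$ and negative on $\{w_j=1\}$.

## 3 Label Propagation Families and Guarantees under Random Labeling

### 3.1 Algorithm Families

**Local and Global Consistency ($\mathcal F_\alpha$).** For $\alpha\in(0,1)$,
$$F=(1-\alpha)(I-\alpha D^{-1/2}WD^{-1/2})^{-1}Y.$$

**Smoothing ($\mathcal F_\lambda$).** For $\lambda\in(0,\infty)$,
$$F=\lambda(\Lambda+\lambda\Delta)^{-1}Y,$$
with $F=0$ on components that contain no labeled node.

**Normalized Adjacency Matrix ($\mathcal F_\delta$).** For $\delta\in[0,1]$ and a fixed $\alpha_0\in(0,1)$,
$$F=(I-\alpha_0D^{-\delta}WD^{\delta-1})^{-1}Y.$$

### 3.2 Sample Complexity Guarantees

In the next two theorems, $n$ is sufficiently large, $2\le\kappa\le n^{O(1)}$, $n^{-1/4}\le p\le1/2$, and $\epsilon$ is below an absolute constant.

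**Theorem 3.1.** *The sample complexity of $\mathcal F_\alpha$ is*
$$m(\epsilon)=\Theta\!\left(\frac{\log\log n+\log(1/p)}{\epsilon^2}\right).$$

**Theorem 3.2.** *The sample complexity of each of $\mathcal F_\lambda$ and $\mathcal F_\delta$ is*
$$m(\epsilon)=\Theta\!\left(\frac{\log\log n}{\epsilon^2}\right).$$

Empirical risk minimization attains these rates. This follows from the next result, which holds for all $n$, $\kappa$ and $p$.

**Theorem 3.3.** *Let $V=\log\log N$ for $\mathcal F_\lambda$ and $\mathcal F_\delta$, and let $V=\log\log N+\log(1/p)$ for $\mathcal F_\alpha$. Then $m=O((V+\log(1/\omega))/\epsilon^2)$ instances ensure, with probability at least $1-\omega$, that*
$$\sup_\rho\Big|\frac1m\sum_{k=1}^mH_\rho(X^{(k)})-R(\rho)\Big|\le\epsilon.\tag{1}$$

We outline the arguments here and give complete proofs in Appendices A and B.

**Upper Bound.** Let $Q(X,u)$ be the number of maximal intervals on which $\rho\mapsto H_\rho(X,u)$ is constant. Theorem 3.3 rests on a tail bound for $Q$.

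**Lemma 3.4.** *Fix $(W,y)$ and $\eta\in(0,1/2]$. With probability at least $1-\eta$ over $L$ and a uniformly random node $u$,*
$$Q(X,u)=O(\eta^{-4}\log^5N)\ \text{ for }\mathcal F_\lambda,\mathcal F_\delta,\qquad Q(X,u)=O(p^{-1}\eta^{-4}\log^5N)\ \text{ for }\mathcal F_\alpha.$$

A score difference is an analytic function of the hyperparameter, so it can have many zeros only if it is extremely small somewhere. Revealing a node of the same class as $u$ can only raise the difference in favor of that class. If many such nodes have noticeable influence on $u$, the labeled sets that make the difference extremely small form an antichain, which is unlikely.

The main task is to find these influential nodes in an arbitrary graph. We grow neighborhoods along the likeliest exits of a random walk and then apply a packing argument.

**Lower Bound.** We split the parameter range into $K$ cells. For each set of cells, we construct instances whose risk dips in those cells and stays high in the others. The nodes that carry the loss are themselves revealed at random, so we must keep their own labels from determining the predictions. A stochastic block model with a weak planted signal does this for all three families, with $K=(\log n)^{\Omega(1)}$. For $\mathcal F_\alpha$, a second construction gives $K=p^{-\Omega(1)}$ by letting an unlabeled subgraph break ties between the classes.

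**Remark 1.** At $p=n^{-1/4}$, the family $\mathcal F_\alpha$ needs $\Theta(\log n/\epsilon^2)$ instances, so it attains the bound of Du et al. The other two families still need only $\Theta(\log\log n/\epsilon^2)$.

## 4 A Two-Parameter Family and Its Guarantee

Both $\mathcal F_\alpha$ and $\mathcal F_\delta$ are slices of the family
$$F=(I-\alpha D^{-\delta}WD^{\delta-1})^{-1}Y,\qquad\rho=(\alpha,\delta).$$
Its decision boundaries are plane curves involving up to $n$ distinct exponentials, so counting roots in one variable no longer suffices. We know of no earlier bound for it that is subpolynomial in $n$.

**Theorem 4.1.** *There is a constant $C$ for which the following holds. Let $(\alpha,\delta)$ range over $[1/N,1)\times[0,1]$, and suppose every connected component has at least $C/(p\epsilon^3)$ nodes. Then (1) holds with probability at least $1-\omega$ for*
$$m=O\!\left(\frac{\log\log N+\log(1/(p\epsilon\omega))}{\epsilon^2}\right).$$

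The proof is in Appendix C. The term $\log\log N$ cannot be dropped, since this family contains $\mathcal F_\delta$ and our hard instances for $\mathcal F_\delta$ are connected.

## 5 Conclusion

When the labeled nodes are drawn at random at a constant rate, tuning label propagation costs $\log\log n$ rather than $\log n$. As labels become scarce, only the consistency parameter becomes harder to tune. We have not determined the exact rates for $p<n^{-1/4}$ or for superpolynomial weight ratios. It would also be interesting to remove the side conditions from Theorem 4.1.

# Appendix

## A Proofs of the Upper Bounds in Section 3

### A.1 A common form for the scores

Fix a node $u$ and a class $j\ne y_u$, and put $\chi_v=\mathbb I[y_v=y_u]-\mathbb I[y_v=j]$. On the component of $u$, define
$$G=(\Lambda+zB)^{-1},\qquad\varphi=zGBg,\qquad f=\varphi(u),$$
in one of two cases.

- **Case P** covers $\mathcal F_\alpha$ (with $\delta=1/2$), $\mathcal F_\delta$ and the joint family. Here $z=(1-\alpha)/\alpha$, $B=D$ and $g_v=\xi_v\chi_vd_v^{\delta-1}$.
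- **Case S** covers $\mathcal F_\lambda$. Here $z=\lambda$, $B=\Delta$ and $g=\chi$. We set $\varphi=0$ if $B=0$.

In both cases $\|g\|_\infty\le1$, and $f$ is a positive multiple of $F_{u,y_u}-F_{u,j}$. In Case P this follows from
$$I-\alpha D^{-\delta}WD^{\delta-1}=\alpha D^{-\delta}(\Lambda+zD)D^{\delta-1}.$$
Thus the signs of the $c-1$ functions $f$ determine $H_\rho(X,u)$. Call a node $v$ *active* if $B_{vv}>0$. In that case $1\le B_{vv}\le N$.

**Lemma A.1.** *If the component of $u$ has $r$ active nodes, then*
$$f=\sum_{i=1}^ra_i\frac z{z+\sigma_i},\qquad\sigma_i\in\{0\}\cup[N^{-3},2N],\qquad\sum_i|a_i|\le N\|g\|_\infty.$$
*The $\sigma_i$ depend only on $W$ and $B$. The $a_i$ are linear in $g$ and independent of $z$.*

*Proof.* The vector $\varphi$ is harmonic at inactive nodes. So $f$ is an average of its values at active nodes, with a probability vector $\mu$ that is independent of $z$ and $g$.

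Let $\Lambda'$ be the Schur complement of $\Lambda$ onto the active nodes, restrict $B$ and $g$ to these nodes, and put $M=B^{-1/2}\Lambda'B^{-1/2}$. Then
$$f=\mu^\top B^{-1/2}\,z(M+zI)^{-1}B^{1/2}g.$$
Diagonalizing $M$ gives the expansion, and Cauchy–Schwarz gives $\sum|a_i|\le\sqrt{nN}\|g\|_\infty$. Also $\|M\|\le\|\Lambda\|\le2N$.

Suppose $\Lambda'x=\sigma Bx$ with $\sigma\neq0$ and $x\ne 0$. Then $\mathbf 1^\top Bx=0$, so $x$ takes both signs. With $o=\max x-\min x$, we get $x^\top Bx\le nNo^2$. The quantity $x^\top\Lambda'x$ is the energy of the harmonic extension of $x$. A path joining the two extremes contributes at least $o^2/n$ to this energy. Hence $\sigma\ge N^{-3}$. ∎

### A.2 Anti-concentration

Consider the continuous-time walk that jumps from $v$ to $w$ at rate $W_{vw}$ and is killed at $v$ at rate $zB_{vv}$. Its Green function is $G$, and $\varphi(v)$ is the expected value of $g$ at the place where the walk from $v$ dies. Let $\pi(v,w)$ be the probability that the walk from $v$ reaches $w$ alive. Put $Z=N^2(1+z)$.

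On a component with an active node,
$$G(v,w)=\pi(v,w)G(w,w),\qquad Z^{-1}\le zG(w,w)\le Z.\tag{2}$$
Indeed, $G(w,w)$ is the effective resistance from $w$ to a ground node joined to each $v$ by conductance $zB_{vv}$. It therefore lies between $1/(znN)$ and $n+1/z$.

Given $\eta\in(0,1/2]$, set
$$t=\Big\lceil\frac1{p\eta^2}\Big\rceil,\qquad s=\Big\lceil\frac{ct}\eta\Big\rceil,\qquad \ell=\begin{cases}s&\text{in Case P},\\ \lceil6ps+\log_2(n/\eta)\rceil&\text{in Case S}.\end{cases}$$
Define $T(v)$ as follows. Start from $\{v\}$, and repeatedly add the node at which the *unkilled* walk from $v$ is most likely to first leave the current set. Stop when the set has $s$ nodes or equals the component. These sets depend only on $W$.

Call $u$ and $k$ *linked* if $T(u)\cap T(k)\neq\emptyset$. Call $L$ *sparse* if every $T(v)$ contains at most $\ell$ active nodes. In Case P every $L$ is sparse. In Case S, a Chernoff bound shows that sparsity fails with probability at most $n2^{-\ell}\le\eta$.

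**Lemma A.2.** *If $L$ is sparse and $u,k$ are linked, then $\pi(u,k)\ge Z^{-2\ell-4}$.*

*Proof.* We may assume the component has an active node, since otherwise $\pi=1$. Let $w\in T(v)\setminus\{v\}$, and let $A$ consist of the nodes that precede $w$ in the construction of $T(v)$. Let $\psi(x)$ be the probability that the walk from $x$ first leaves $A$ at $w$, alive. Without killing, $\psi(v)\ge1/n$.

Now switch on the killing at the active nodes of $A$ one at a time. Let $G_A$ be the current Green function of the walk stopped on leaving $A$. Adding a killing rate $r\le zN$ at $x$ replaces $\psi(v)$ by
$$\psi(v)-\frac{rG_A(v,x)\psi(x)}{1+rG_A(x,x)}\ \ge\ \frac{\psi(v)}{1+rG_A(x,x)}\ \ge\ \frac{\psi(v)}Z.$$
The expression on the left is the Sherman–Morrison formula. The first inequality uses $G_A(v,x)\psi(x)\le G_A(x,x)\psi(v)$, which follows from the Markov property. The second uses that $G_A(x,x)$ is at most the resistance from $x$ to the complement of $A$, and hence at most $n$.

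It follows that $\pi(v,w)\ge Z^{-\ell-1}$ for all $w\in T(v)$. By (2) and the symmetry of $G$, also $\pi(w,v)\ge Z^{-\ell-3}$. Finally, $\pi(u,k)\ge\pi(u,w)\pi(w,k)$ for $w\in T(u)\cap T(k)$. ∎

**Lemma A.3.** *There is a set of at most $\eta n$ exceptional nodes, independent of $L$, with the following property. If $u$ is not exceptional and its component has at least $s$ nodes, then for each fixed value of the hyperparameters,*
$$\Pr_L\big[\,|f|<Z^{-4\ell-10}\big]=O(\eta).$$

*Proof.* Call a node exceptional if its component has at least $s$ nodes and it is linked to fewer than $t$ nodes of its own class. Among the exceptional nodes of one class, take a maximal family with pairwise disjoint sets $T(\cdot)$. The family has at most $n/s$ members, and every exceptional node of that class is linked to a member. So there are at most $ctn/s\le\eta n$ exceptional nodes in total.

For $u$ as in the statement, choose $t$ nodes of class $y_u$ linked to $u$, and condition on $L$ outside them. Adding a chosen node $k\notin L$ to $L$ changes $f$ by
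$$zG(u,k)\,d_k^\delta\quad\text{in Case P},\qquad zG'(u,k)\,(1-\varphi(k))\quad\text{in Case S}.$$
Primes refer to $L\cup\{k\}$, and the second formula follows from $(\Lambda+z\Delta')(\varphi'-\varphi)=z(1-\varphi(k))e_k$. Both increments are nonnegative.

Suppose that $L\cup\{k\}$ is sparse and $f\le1/2$. By (2) and Lemma A.2, the factor $zG(u,k)$ or $zG'(u,k)$ is at least $Z^{-2\ell-5}$. In Case S, the Markov property and $1-g\ge0$ give
$$1-\varphi(k)\ge\pi(k,u)(1-f)\ge\tfrac12Z^{-2\ell-4}.$$
In both cases the increment is at least $\frac12Z^{-4\ell-9}\ge2Z^{-4\ell-10}$.

Subsets of sparse sets are sparse. Hence the subsets of the $t$ chosen nodes for which $L$ is sparse and $|f|<Z^{-4\ell-10}$ form an antichain. By the LYM inequality, this antichain has probability $O((pt)^{-1/2})=O(\eta)$. Adding the probability that $L$ is not sparse completes the proof. ∎

### A.3 Proof of Lemma 3.4

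It suffices to bound the number of zeros of each $f$ that is not identically zero.

**The families $\mathcal F_\alpha$ and $\mathcal F_\lambda$.** Suppose first that the component of $u$ has fewer than $s$ nodes. If $L$ is sparse, Lemma A.1 applies with $r\le\ell$, so $f$ has at most $\ell$ zeros.

Now suppose the component is larger and $u$ is not exceptional. Put $I=\lceil4\log_2N\rceil$. At the points $z=2^i$ with $|i|\le I$ we have $Z\le N^7$. By Lemma A.3, with probability $1-O(\eta\log N)$, the bound $|f|\ge N^{-7(4\ell+10)}$ holds at all these points.

By Lemma A.1, $f$ is holomorphic with $|f|\le2N$ on each of the regions
$$\{\mathrm{Re}\,z\ge0\},\qquad\{|z|\le N^{-3}/2\},\qquad\{|z|\ge4N\}\cup\{\infty\}.$$
We apply Jensen's bound in three ways.

- With center $2^i$ and $r=2^{i-1}$, it covers $[2^{i-1},2^i]$.
- With center $2^{-I}$ and $r=2^{-I}$, it covers $(0,2^{-I}]$.
- With that same center and radius in the variable $1/z$, it covers $[2^I,\infty)$.

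Each of these $O(\log N)$ intervals contains $O(\ell\log N)$ zeros. So $Q=O(\ell\log^2N)$ with probability $1-O(\eta\log N)$ over $L$ and $u$.

Now replace $\eta$ by $\eta/(C\log N)$ for a large constant $C$. Then $\ell=O(\eta^{-3}\log^3N)$ in Case S, and $\ell=O(p^{-1}\eta^{-3}\log^3N)$ in Case P. This gives the stated bounds.

**The family $\mathcal F_\delta$.** Here $f(\delta)=\sum_v\xi_v\chi_va_vd_v^\delta$, summed over the component of $u$. The numbers $a_v=zG(u,v)>0$ depend on neither $L$ nor $\delta$.

Among the nodes with $\chi_v\ne0$, let $T$ consist of the $2t$ with the largest $a_v$, or all of them if there are fewer. By Markov's inequality, with probability at least $1-\eta$ the set $T$ contains at most $r=\lceil2pt/\eta\rceil=O(\eta^{-3})$ labeled nodes. We work on this event. If $|T|<2t$, then $f$ is a sum of at most $r$ real exponentials, so it has fewer than $r$ zeros by Rolle's theorem.

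Otherwise let $a=\min_{v\in T}a_v$. At least $t$ nodes of $T$ share a value of $\chi_v$. The antichain argument on these nodes shows that $|f(0)|\ge a/2$ except with probability $O(\eta)$. Let $f_0$ be the part of $f$ that comes from $T$, and let $\|\cdot\|_R$ denote the maximum modulus on $|\delta|\le R$. Then
$$\|f-f_0\|_R\le aN^{R+1}.$$

Let $b_1,\dots,b_r\in[0,\ln N]$ include all exponents of $f_0$. Define $f_i=f_{i-1}'-b_if_{i-1}$, so that $f_r=0$. Cauchy's estimate on discs whose radii decrease by $1/r$ gives $|f_i(0)|\le(r+\ln N)^r\|f_0\|_1$. The vector $(f_0,\dots,f_{r-1})$ solves a linear differential equation whose constant matrix has $\infty$-norm at most $1+\ln N$. Therefore
$$\|f_0\|_5\le(eN)^5(r+\ln N)^r\|f_0\|_1.$$

Since $a\le2\|f\|_1$, the last two displays give $\|f\|_5\le N^{O(1)}(r+\ln N)^r\|f\|_1$. Apply Jensen's bound, with radii $2$ and $4$, at a point of the closed unit disc where $|f|$ is largest. The number of zeros in $[0,1]$ is
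$$O\big(r\log(r+\ln N)+\log N\big)=O(\eta^{-4}\log N).$$
Rescaling $\eta$ by a constant finishes the proof. ∎

### A.4 Proof of Theorem 3.3

Pick an independent uniform node $u_k$ in each instance $X^{(k)}$. By convexity and symmetrization, the expectation of the left side of (1) is at most
$$\frac2m\,\mathbb E\sup_\rho\Big|\sum_k\sigma_kH_\rho(X^{(k)},u_k)\Big|.\tag{3}$$

Let $Q_i$ be the bound of Lemma 3.4 at $\eta=2^{-i}$, so that $\log Q_i=O(V+i)$. Define the *level* of $(X,u)$ as the least $i\ge1$ with $Q(X,u)\le Q_i$. Level $i$ has probability at most $2^{1-i}$.

On any $d$ pairs of level $i$, the hyperparameter produces at most $dQ_i$ loss patterns. So the loss class has VC dimension $O(V+i)$ on that level. Split the sum in (3) by levels and apply Dudley's bound to each part. By concavity of the square root, (3) is at most
$$O\Big(\sum_{i\ge1}\sqrt{2^{-i}(V+i)/m}\Big)=O\big(\sqrt{V/m}\big).$$
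Changing one instance changes the left side of (1) by at most $1/m$, so McDiarmid's inequality gives the theorem. ∎

## B Proofs of the Lower Bounds in Section 3

### B.1 From risk patterns to sample complexity

**Lemma B.1.** *Partition the parameter range into cells $J_1,\dots,J_K$, and choose points $\rho_j\in J_j$. Fix $a\in\mathbb R$ and $\gamma>0$. Suppose that for each $A\subseteq[K]$, some distribution of $(W,y)$ has a risk $R_A$ satisfying*
$$R_A(\rho_j)\le a-\gamma\quad(j\in A),\qquad R_A\ge a+\gamma\ \text{ on }J_j\quad(j\notin A).$$
*Then for $\epsilon\le\gamma^2/2$,*
$$m(\epsilon)\ge\frac{\gamma^3}{8\epsilon^2}\Big(\frac23\ln\frac{\gamma^3K}8-\ln2\Big).$$

*Proof.* For $w\in[0,1]^K$, let $\mathcal D_w$ be the mixture that puts each $j$ in $A$ independently with probability $w_j$. Let $R_w$ be its risk.

The function $w\mapsto\inf_{J_j}R_w$ is $1$-Lipschitz in each coordinate. It is at least $a+\gamma$ when $w_j=0$ and at most $a-\gamma$ when $w_j=1$. By the Poincaré–Miranda theorem, some $w$ has $\inf_{J_j}R_w=a$ for all $j$. Fix this $w$. The Lipschitz property gives $\gamma\le w_j\le1-\gamma$, so $w_j(1-w_j)\ge\gamma/2$.

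The risk $R_w(\rho)$ is affine in $w_j$, with some slope $\partial_j(\rho)$. On $J_j$ we have $R_w-w_j\partial_j\ge a+\gamma$. Hence $\limsup\partial_j\le-\gamma$ along any sequence in $J_j$ on which $R_w\to a$. For $w^j=w+(2\epsilon/\gamma)e_j$, it follows that $\inf R_{w^j}\le a-2\epsilon$.

Since $R_w\ge a$ everywhere, any $\rho$ that is $\epsilon$-optimal for $\mathcal D_{w^j}$ has $\partial_j(\rho)\le-\gamma/2$. Bessel's inequality for the function $A\mapsto R_A(\rho)$ gives
$$\sum_jw_j(1-w_j)\,\partial_j(\rho)^2\le1.$$
So each $\rho$ is $\epsilon$-optimal for at most $8/\gamma^3$ of the distributions $\mathcal D_{w^j}$.

Consider a successful procedure that uses $m$ instances. For some $j$, the event that its output is $\epsilon$-optimal for $\mathcal D_{w^j}$ has probability at most $8/(\gamma^3K)$ under $\mathcal D_w^m$. The same event has probability at least $2/3$ under $\mathcal D_{w^j}^m$. By data processing,
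$$\frac23\ln\frac{\gamma^3K}8-\ln2\le m\,\mathrm{KL}(\mathcal D_{w^j}\|\mathcal D_w)\le m\frac{(2\epsilon/\gamma)^2}{w_j(1-w_j)}\le\frac{8m\epsilon^2}{\gamma^3}.\qquad∎$$

Both constructions below use an increasing coordinate $x(\rho)$ that ranges over the unit interval. The cells are $K$ equal intervals in $x$, and $\rho_j$ has coordinate $x_j=(j-\frac12)/K$. Put $M=2K+1$ and
$$P_A(x)=-\prod_{j\in A}\big((x-x_j)^2-(4K)^{-2}\big).$$
This polynomial has degree less than $M$, and
$$P_A(x_j)\ge(4K)^{-2K}\quad(j\in A),\qquad P_A\le-(4K)^{-2K}\ \text{ on }J_j\quad(j\notin A).\tag{4}$$
Both constructions use only two classes, written $\pm1$.

### B.2 The $\log\log n$ bound for all three families

We write $a\lesssim b$ if $a\le\exp(K^C)\,b$ for a constant $C$ that depends only on $\alpha_0$. We write $a\asymp b$ if this holds in both directions. All estimates are uniform in $\rho$, $A$ and $p$. We take $K=\lfloor(\log n)^{c_0}\rfloor$, with $c_0>0$ small enough that each of the finitely many factors $\exp(K^C)$ below is $n^{o(1)}$.

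**The instances.** Set
$$q=\frac1{200M^2},\qquad\beta_i=(1+q)^i-1,\qquad\beta=\sum_{i=1}^M\beta_i\le\frac1{100},\qquad\nu=\frac n{2(1+\beta)}.$$
For each sign $\sigma=\pm1$, take a block $U^\sigma$ of $\nu$ nodes and cliques $V_i^\sigma$ of $\nu\beta_i$ nodes, for $i\in[M]$. Round the sizes so that they sum to $n$. Write $U=U^+\cup U^-$.

Join each node of $U^\sigma$ to each node of $V_i^{\sigma'}$ independently with probability $(1+\sigma\sigma'\tau)/2$. There are no other edges, and all edges have weight $1$. If the result is disconnected, replace it by the complete graph.

Nodes of $U^\sigma$ have true label $\sigma$. Nodes of $V_i^\sigma$ have independent true labels with mean $\sigma\theta_i$. We will choose $\theta_i\in[-1,1]$ and $\tau\in(0,1/4]$ according to $A$.

We index the blocks $U^\pm$ by $i=0$ and put $\theta_0=1$. The ideal degrees are $\bar d_0=\nu\beta$ and $\bar d_i=\nu(1+\beta_i)$. Let $q_i=\beta_i/(1+\beta_i)$.

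**The score equations.** By Section A.1, the score of class $+1$ minus that of class $-1$ at a node $v$ has the sign of $\varphi(v)$, where
$$\varphi(v)=k_vg_v+(1-k_v)h(v),\qquad h(v)=\operatorname*{avg}_{w\sim v}\varphi(w).\tag{5}$$
The coefficients are listed below, with $g$ rescaled by a positive constant in Case P. On the block with index $i$ and sign $\sigma$, the ideal mean of $k_v$ is $\bar k_i$, and that of $k_vg_v$ is $\sigma\theta_i\mu_i$.

| Case | $k_v$ | $g_v$ | $\bar k_i$ | $\mu_i$ |
|---|---|---|---|---|
| P | $1-\alpha$ | $\xi_vy_v(d_v/\nu)^{\delta-1}/p$ | $1-\alpha$ | $(1-\alpha)(\bar d_i/\nu)^{\delta-1}$ |
| S | $\xi_v\lambda/(\lambda+d_v)$ | $y_v$ | $p\lambda/(\lambda+\bar d_i)$ | $\bar k_i$ |

With $k=\bar k_0$, we have $\bar k_i\asymp\mu_i\asymp k$.

**The ideal system.** Consider the equations
$$\varphi_i=\theta_i\mu_i+(1-\bar k_i)h_i\quad(i\ge0),$$
$$h_0=\tau\sum_{i\ge1}\frac{\beta_i}\beta\varphi_i,\qquad h_i=q_i\varphi_i+(1-q_i)\tau\varphi_0\quad(i\ge1).$$
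Since $q_i+\tau\le1/2$, they have a unique solution, and it satisfies $|h_i|,|\varphi_i|\lesssim k$. Solving for $\varphi_i$ with $i\ge1$ gives
$$\Big|\frac{h_0}{\tau k}-\sum_{i\ge1}\theta_i\frac{\beta_i}\beta\psi_i\Big|\lesssim\tau,\qquad\psi_i=\frac{\mu_i/k}{1-(1-\bar k_i)q_i},\tag{6}$$
where the implied factor does not depend on $\tau$ or $\theta$. Substituting the values above, we obtain the following.

| Family | $x$ | $\psi_i$ |
|---|---|---|
| $\mathcal F_\alpha$ | $\alpha$ | $\dfrac{(1+q)^{-i/2}}{1-q_ix}$ |
| $\mathcal F_\lambda$ | $\dfrac\lambda{\lambda+\nu}$ | $\dfrac{\lambda+\nu\beta}{\lambda+\nu}\cdot\dfrac1{1-(1-p)q_ix}$ |
| $\mathcal F_\delta$ | $\dfrac{(1+q)^\delta-1}q$ | $\dfrac{(1+q)^{-i}}{1-\alpha_0q_i}\,(1+qx)^i$ |

For the first two families, put $r_i=q_i$ and $r_i=(1-p)q_i$ respectively. The partial fraction coefficients of $P_A(x)/\prod_i(1-r_ix)$ are
$$\frac{P_A(1/r_i)}{\prod_{l\neq i}(1-r_l/r_i)}.$$
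They are $\lesssim1$ in absolute value, because the $r_i$ and the gaps between them are at least $K^{-O(1)}$. For the third family, expand $(1+qx)P_A(x)$ in the powers $(1+qx)^i$, $i\in[M]$. These coefficients are also $\lesssim1$ in absolute value.

After scaling the coefficients by a factor $\asymp1$, we obtain $\theta_i\in[-1,1]$ such that
$$\sum_{i\ge1}\theta_i\frac{\beta_i}\beta\psi_i=w(x)P_A(x),\qquad w(x)\asymp1.$$
Now choose $\tau\asymp1$ small enough. Then (4) and (6) give
$$h_0\gtrsim k\ \text{ at }\rho_j\quad(j\in A),\qquad -h_0\gtrsim k\ \text{ on }J_j\quad(j\notin A).\tag{7}$$

**Comparison with the true scores.** Since $pn^{1/3}\ge n^{1/12}$, Bernstein's inequality and a union bound give the following with probability $1-o(1)$, for every node and every block.

- The number of neighbors of the node in the block is within $n^{2/3}$ of its ideal mean.
- The number of labeled neighbors in the block, and the sum of their labels, are within $pn^{2/3}$ of their ideal means.

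We work on this event. Each node outside $U$ then has at least half of its neighbors in $U$. Any two nodes of $U$ share at least a third of the neighbors of each. In particular, the graph is connected. Replacing $d_v$ by its ideal value changes $d_v^{\delta-1}$ and $\lambda/(\lambda+d_v)$ by a relative error $\lesssim n^{-1/3}$.

Let $\bar h$ equal $\sigma h_i$ on the block with index $i$ and sign $\sigma$. Since $\|\bar h\|_\infty\lesssim k$, these estimates and the ideal system give, for all $v$,
$$\Big|\operatorname*{avg}_{w\sim v}\big[k_wg_w+(1-k_w)\bar h(w)\big]-\bar h(v)\Big|\lesssim n^{-1/3}k,\qquad\operatorname*{avg}_{w\sim v}k_w\asymp k.$$
Put $e=h-\bar h$. Subtracting from (5) gives $|e(v)-\operatorname{avg}_{w\sim v}(1-k_w)e(w)|\lesssim n^{-1/3}k$. Evaluating this where $|e|$ is largest gives the first bound below, and the second follows from the first:
$$\|e\|_\infty\lesssim n^{-1/3},\qquad r:=\max_v\Big|e(v)-\operatorname*{avg}_{w\sim v}e(w)\Big|\lesssim n^{-1/3}k.\tag{8}$$

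When $k$ is small we need a sharper bound on differences of $e$. Write $\operatorname{osc}$ for maximum minus minimum. Applying (8) at the extremes of $e$ outside $U$ gives
$$\operatorname{osc}_{U^c}e\le\operatorname{osc}_Ue+4r.$$
The shared neighbors give
$$\operatorname{osc}_Ue\le\tfrac23\operatorname{osc}_{U^c}e+2r.$$
Together these imply
$$\operatorname{osc}_Ue\le14r\lesssim n^{-1/3}k.\tag{9}$$

**The risks.** Let $j\in A$. At $\rho_j$ we have $k\gtrsim p\ge n^{-1/4}$, so (7) and (8) show that $h$ has sign $\sigma$ throughout $U^\sigma$. By (5), every node of $U$ is classified correctly, whether or not it is labeled. Hence $R_A(\rho_j)\le0.01+o(1)$.

Let $j\notin A$ and $\rho\in J_j$. By (7) and (9), $h(u)<h(u')$ for all $u\in U^+$ and $u'\in U^-$. So either $h<0$ throughout $U^+$ or $h>0$ throughout $U^-$. All unlabeled nodes in one of these two blocks are therefore misclassified. With probability $1-o(1)$, each block has at least $0.24n$ unlabeled nodes. Hence $R_A(\rho)\ge0.24-o(1)$.

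Lemma B.1 now applies with $a=0.12$ and $\gamma=0.1$. It gives $m(\epsilon)=\Omega(\log K/\epsilon^2)=\Omega(\log\log n/\epsilon^2)$ for each family. Together with Theorem 3.3, this proves Theorem 3.2. ∎

### B.3 The $\log(1/p)$ bound for $\mathcal F_\alpha$

By Section B.2, we may assume that $p$ is below a small constant. Here $o(1)$ refers to $p\to0$, uniformly over $n\ge p^{-4}$. Take $x=\alpha$, $K=\lfloor p^{-1/3}\rfloor$, $b=\lceil1/p\rceil$ and $d=M(M+1)/2$.

**The instances.** A gadget has a set $U^+$ of $2b$ nodes of class $+1$ and a set $U^-$ of $b$ nodes of class $-1$. For each $i\in[M]$ it also has a unit-weight clique $V_i$ of $i$ nodes, with arbitrary true labels. Each node of $V_i$ is joined to every node of $U^-$ with weight $1$, and to every node of $U^+$ with weight
$$w_i=(1+\tau\theta_i)\varrho,\qquad\varrho=\frac1d\sum_ll(1+\tau\theta_l).$$
The degrees in $U^-$ and $U^+$ are then $d$ and $d\varrho^2$. By partial fractions, we can choose $\theta$ so that
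$$\sum_{i=1}^M\frac{i\theta_i}{3b+(i-1)(1-\alpha)}=\frac{P_A(\alpha)}{\prod_{i=2}^M\big(3b+(i-1)(1-\alpha)\big)}.\tag{10}$$
We take $\tau>0$ sufficiently small in terms of $p$ and $A$. In particular, the weight ratio is at most $2$.

The graph consists of disjoint gadgets and one clique on the $O(1/p)$ leftover nodes. We choose the number of gadgets so that at least two nodes are left over.

**The scores.** Let $\Gamma=(D-\alpha W)^{-1}$, and let $u\in U^+\cup U^-$ be unlabeled. Its score difference has the sign of $\sum_{k\in L}y_k\Gamma(u,k)\sqrt{d_k}$. By symmetry, $\Gamma(u,\cdot)$ takes a constant value $\Gamma_i$ on $V_i$.

Put $S_\pm=\sum_{v\in U^\pm}\Gamma(u,v)>0$. Reading $\Gamma(D-\alpha W)=I$ at a node of $V_i$ gives
$$\Gamma_i=\frac{\alpha(w_iS_++S_-)}{2bw_i+b+(i-1)(1-\alpha)}=\frac{\alpha(S_++S_-)\,(1+O_{p,A}(\tau))}{3b+(i-1)(1-\alpha)},$$
uniformly in $\alpha$ and $u$. Reading the same identity at $k\in U^\pm\setminus\{u\}$ gives $\Gamma(u,k)\sqrt{d_k}=I_\pm$, where
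$$I_-=\frac\alpha{\sqrt d}\sum_ii\,\Gamma_i,\qquad I_+=\frac\alpha{\sqrt d}\sum_ii(1+\tau\theta_i)\Gamma_i.$$

For small $\tau$, we therefore have $|I_+/I_--1|<1/(4b)$ for all $\alpha$. Moreover, by (4) and (10), $I_+-I_-$ has the sign of $P_A(\alpha)$ at the points $\rho_j$ with $j\in A$ and on the cells $J_j$ with $j\notin A$.

**The risks.** The cliques of a gadget contain no labeled node with probability at least $1-pd=1-o(1)$. On this event, let $n_\pm$ count the labeled nodes in $U^\pm$. The score difference at $u$ has the sign of $n_+I_+-n_-I_-$. There are three cases.

- If $n_+\ne n_-$, the prediction is the majority label.
- If $n_+=n_-=0$, the prediction is set by the tie rule.
- If $n_+=n_-\ge1$, the prediction is the sign of $I_+-I_-$.

The first two cases do not depend on $\alpha$ or $A$. The third has probability $\pi_0\ge2e^{-3}-o(1)$, by the Poisson approximation to $n_+=n_-=1$.

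Labeled nodes, clique nodes and leftover nodes make up an expected $o(1)$ fraction of the graph. Predicting $+1$ throughout $U^+\cup U^-$ has error rate $1/3$, and predicting $-1$ has error rate $2/3$. So at the points and on the cells above,
$$R_A(\alpha)=a-\frac{\pi_0}6\operatorname{sign}P_A(\alpha)+o(1),$$
where $a$ depends on neither $\alpha$ nor $A$.

Lemma B.1 applies with $\gamma=1/100$ and gives $m(\epsilon)=\Omega(\log(1/p)/\epsilon^2)$. Together with Section B.2 and Theorem 3.3, this proves Theorem 3.1. ∎

## C Proof of Theorem 4.1

Use the notation of Appendix A in Case P, with $\eta$ a small constant multiple of $\epsilon$. By assumption, every component has at least $s=O(1/(p\epsilon^3))$ nodes. Since $\alpha\ge1/N$, we have $Z\le N^3$. Put $\gamma=N^{-3(4s+10)}$. For every fixed $(\alpha,\delta)$, Lemma A.3 gives
$$\Pr_{X,u}\big[\text{one of the }c-1\text{ functions }f\text{ has }|f|<\gamma\big]=O(\eta).\tag{11}$$

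**Approximating the scores.** By Lemma A.1, $f=\sum_ia_i(\delta)\,z/(z+\sigma_i)$. Each $a_i$ is entire and is bounded by $N^3$ on $|\delta|\le3$. So its Taylor polynomial $\tilde a_i$ of degree $k$ at $0$ has error at most $N^33^{-k}$ on $[0,1]$.

With $I=\lceil4\log_2N\rceil$, let
$$q(z)=\prod_{|l|\le I}(z+2^l)^k,\qquad b(z)=\prod_{|l|\le I}\Big(\frac{z-2^l}{z+2^l}\Big)^k.$$
Define $\psi_i=1$ if $\sigma_i=0$, and otherwise
$$\psi_i(z)=\frac z{z+\sigma_i}\big(1-b(z)b(\sigma_i)\big).$$
The polynomial $q(z)(1-b(z)b(\sigma_i))$ vanishes at $-\sigma_i$. Hence $q\psi_i$ is a polynomial of degree $O(k\log N)$.

We have $|b|\le1$ on $(0,\infty)$. Each positive $\sigma_i$ is within a factor $2$ of some $2^l$, so $|b(\sigma_i)|\le3^{-k}$. Consequently $\tilde f=\sum_i\tilde a_i\psi_i$ satisfies $|f-\tilde f|\le N^53^{-k}$ on the whole parameter range.

Choose $k=O(s\log N)$ so that this error is less than $\gamma/2$. Then $q\tilde f$ is a polynomial in $(z,\delta)$ of degree $E=O(s\log^2N)$.

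**Bracketing the loss.** Taking minima over the $c-1$ competing classes, define
$$H^-_\rho(X,u)=\mathbb I[\min\tilde f\le-\gamma/2],\qquad H^+_\rho(X,u)=\mathbb I[\min\tilde f<\gamma/2].$$
Then $H^-_\rho\le H_\rho\le H^+_\rho$. The two bounds differ only on the event in (11), so their expectations differ by $O(\eta)$ for every $\rho$. By Warren's bound, both classes $\{H^\pm_\rho\}$ have VC dimension $O(\log E)$.

Pass to one random node per instance as in Section A.4, and apply symmetrization and Dudley's bound to these two classes. The expectation of the left side of (1) is then
$$O\Big(\eta+\sqrt{\frac{\log E}m}\Big),\qquad\text{where }\log E=O\Big(\log\log N+\log\frac1{p\epsilon}\Big).$$
McDiarmid's inequality completes the proof. ∎
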